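# Leakage Games by Averaging: A Short Proof That the Uniform Checking Order Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A password checker that stops at the first wrong bit leaks information through its running time. Alvim, Chatzikokolakis, Kawamoto and Palamidessi modeled this as a game in which the attacker picks the input of one run and the defender secretly picks the order of the comparisons. For uniformly distributed passwords and Bayes vulnerability, they proved that the uniformly random order forms an equilibrium with every strategy of the attacker. Their proof is based on subgradients. We prove the same theorem in a few lines, using only counting and the fact that a maximum is at least an average. The argument also gives the exact value of the game. We then give a short derivation of their hierarchy of finite leakage games, for any prior and any continuous convex vulnerability. One inequality in the hierarchy turns out to be always an equality: contrary to their claim, behavioral strategies give the defender no advantage over mixed ones.

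**Keywords:** information leakage; quantitative information flow; game theory; timing side-channels

## 1. Introduction

Systems often reveal something about their secrets through behavior that an attacker can observe. One defense is to keep several versions of the system and to run one of them at random. If the attacker can also influence the system, the best way to randomize is the solution of a game whose payoff is the vulnerability of the secret [1,2,3].

**Example 1 (Timing side-channel).** A checker compares an $n$-bit input with a password, one bit at a time, and halts at the first mismatch. If the order of the comparisons is known, the running time tells the attacker which bit was wrong. The defender can blur this information by drawing the order at random. Which distribution should be used?

Alvim et al. [1, Theorem 7] proved that, for a uniform prior and Bayes vulnerability, the uniform distribution is optimal for every $n$. This is the result of [1] that requires a substantial proof, and it is our main subject. The proof in [1] first reduces to a single input by a symmetry of the channels. It then eliminates one coordinate of the defender's simplex, computes subgradients of a maximum of affine functions, and uses a second symmetry to produce a zero subgradient.

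Our proof rests on one observation. Group the passwords by the number of bits in which they differ from the input. The average probability of an output over a group is the same whatever the defender does, and the uniform order makes every probability in the group equal to this average. Hence the uniform order minimizes the largest one.

The contributions of this paper are the following:

- We prove [1, Theorem 7] at full strength (Theorem 2). The proof treats both players at once, and needs no convex analysis, no minimax theorem and no lemma.
- Still for the uniform prior, we compute the value of the game (Corollary 1), and we extend the equilibrium to all vulnerabilities that are invariant under renaming of secrets (Corollary 2).
- We derive the other central result of [1], the hierarchy of leakage games, from an explicit formula for the value of each game (Theorem 1).
- We correct the claim of [1] that behavioral strategies can be strictly better than mixed ones when the attacker moves first and the choice is hidden. The two kinds always achieve the same payoffs (Lemma 2 and Example 2).

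**Plan of the paper.** Section 2 fixes the notation and Section 3 shows the idea on three bits. Section 4 defines the leakage games and Section 5 compares them. Section 6 proves the main theorem, and that proof can be read directly after Section 2. Section 7 discusses related work and Section 8 concludes.

## 2. Preliminaries

All sets of actions, secrets and outputs are finite and nonempty. We write $\mathbb D\mathcal I$ for the set of distributions on $\mathcal I$, and $i\leftarrow\mu$ for a draw from $\mu$.

### 2.1. Basic concepts from game theory

In a zero-sum game the defender chooses a strategy $\delta$ to minimize a payoff $U(\delta,\alpha)$, and the attacker chooses $\alpha$ to maximize it. A pair $(\delta^*,\alpha^*)$ is an *equilibrium* if

$$U(\delta^*,\alpha)\le U(\delta^*,\alpha^*)\le U(\delta,\alpha^*)\qquad\text{for all }\delta,\alpha.$$

In that case $U(\delta^*,\alpha^*)=\min_\delta\max_\alpha U=\max_\alpha\min_\delta U$.

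### 2.2. Quantitative information flow

A *channel* from secrets $\mathcal X$ to outputs $\mathcal Y$ is a matrix $C$ whose entry $C(x,y)$ is the probability of output $y$ on secret $x$. Together with a *prior* $\pi\in\mathbb D\mathcal X$, it defines the joint distribution $p(x,y)=\pi(x)C(x,y)$. A *vulnerability* is a continuous convex function $\mathbb V:\mathbb D\mathcal X\to\mathbb R$, and the *posterior vulnerability* is

$$\mathbb V[\pi,C]=\sum_{y:\,p(y)>0}p(y)\,\mathbb V(p_{X\mid y}).$$

*Bayes vulnerability* is $\mathbb V(\pi)=\max_x\pi(x)$. For this measure and a uniform prior, the definition becomes

$$\mathbb V[\pi,C]=\frac1{|\mathcal X|}\sum_y\max_x C(x,y).\tag{1}$$

## 3. An illustrative example

Consider the checker of Example 1 with $n=3$ and input $000$. The table gives the probability of the output "rejected at the second comparison". Passwords are grouped by their number of mismatches.

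| Order | 000 | 100, 010, 001 | 110, 101, 011 | 111 |
|---|---|---|---|---|
| 1, 2, 3 | 0 | 0, 1, 0 | 0, 0, 1 | 0 |
| 2, 3, 1 | 0 | 0, 0, 1 | 0, 1, 0 | 0 |
| uniformly random | 0 | ⅓, ⅓, ⅓ | ⅓, ⅓, ⅓ | 0 |

Changing the order moves probability within a group, but does not change the group's total. So no mixture of orders can bring the largest entry below $1/3$, and the uniform mixture attains $1/3$. By (1), only the largest entry for each output matters.

## 4. Information leakage games

### 4.1. Hidden and visible choice

Let $C_i$, $i\in\mathcal I$, be channels from $\mathcal X$ to $\mathcal Y$, and let $\mu\in\mathbb D\mathcal I$. Their *hidden choice* is the channel $C^{\rm hid}=\sum_i\mu(i)C_i$. Their *visible choice* also outputs the index: $C^{\rm vis}(x,(y,i))=\mu(i)C_i(x,y)$. The following fact is known [1,2], and we prove it to keep the paper self-contained.

**Lemma 1.** *For every prior and every vulnerability,*

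$$\mathbb V[\pi,C^{\rm hid}]\ \le\ \mathbb V[\pi,C^{\rm vis}]\ =\ \sum_i\mu(i)\,\mathbb V[\pi,C_i].$$

*Proof.* Consider the joint distribution $p(x,i,y)=\pi(x)\mu(i)C_i(x,y)$. Given $i$, the pair $(x,y)$ has distribution $\pi(x)C_i(x,y)$, which gives the equality. Next, $p_{X\mid y}=\sum_i p(i\mid y)\,p_{X\mid i,y}$, so convexity yields $\mathbb V(p_{X\mid y})\le\sum_i p(i\mid y)\,\mathbb V(p_{X\mid i,y})$. Averaging over $y$ gives the inequality. ∎

### 4.2. Defining the games

A leakage game consists of defender's actions $\mathcal D$, attacker's actions $\mathcal A$, channels $C_{da}$ from $\mathcal X$ to $\mathcal Y$, a prior $\pi$ and a vulnerability $\mathbb V$. For $\delta\in\mathbb D\mathcal D$ put $C_{\delta a}=\sum_d\delta(d)C_{da}$, and define

$$u(d,a)=\mathbb V[\pi,C_{da}],\qquad L(\delta,a)=\sum_d\delta(d)\,u(d,a),\qquad H(\delta,a)=\mathbb V[\pi,C_{\delta a}].$$

By Lemma 1, $L$ is the payoff when the defender's choice is visible, and the payoff $H$ for hidden choice satisfies $H\le L$.

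The games of [1] are listed below. Here $\alpha\in\mathbb D\mathcal A$, and a follower who sees the leader's action uses a *behavioral* strategy $\psi:\mathcal D\to\mathbb D\mathcal A$ or $\phi:\mathcal A\to\mathbb D\mathcal D$.

| Game | Order of play | Choice | Payoff |
|---|---|---|---|
| I | simultaneous | visible | $\mathbb E_{a\leftarrow\alpha}L(\delta,a)$ |
| II | defender first | visible | $\mathbb E_{d\leftarrow\delta}\mathbb E_{a\leftarrow\psi(d)}u(d,a)$ |
| III | attacker first | visible | $\mathbb E_{a\leftarrow\alpha}L(\phi(a),a)$ |
| IV | simultaneous | hidden | $\mathbb E_{a\leftarrow\alpha}H(\delta,a)$ |
| V | defender first, move unseen | hidden | as in IV |
| VI | attacker first | hidden | $\mathbb E_{a\leftarrow\alpha}H(\phi(a),a)$ |

The follower may instead use a *mixed* strategy, which is a distribution $\sigma$ on functions $s$ from the leader's actions to the follower's. The payoffs in Games II, III and VI are then, respectively,

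$$\mathbb E_{d\leftarrow\delta}\mathbb E_{s\leftarrow\sigma}u(d,s(d)),\qquad \mathbb E_{a\leftarrow\alpha}\mathbb E_{s\leftarrow\sigma}u(s(a),a),\qquad \mathbb E_{a\leftarrow\alpha}\mathbb V\Big[\pi,\sum_s\sigma(s)C_{s(a)a}\Big].$$

We write $\mathrm{VI_m}$ and $\mathrm{VI_b}$ for the mixed and behavioral versions of Game VI.

**Lemma 2.** *In Games II, III and VI, each mixed strategy of the follower has a behavioral counterpart with the same payoff against every strategy of the leader, and conversely.*

*Proof.* For an action $b$ of the leader, let $\hat\sigma(b)$ be the distribution of $s(b)$ when $s\leftarrow\sigma$. Grouping the functions $s$ by their value at $b$ shows that $\sigma$ and $\hat\sigma$ have the same payoff. In Game VI this holds because

$$\sum_s\sigma(s)C_{s(a)a}=\sum_d\hat\sigma(a)(d)\,C_{da}.$$

Conversely, given a behavioral strategy $\phi$, draw the values $s(b)\leftarrow\phi(b)$ independently for all $b$. The resulting distribution $\sigma$ satisfies $\hat\sigma=\phi$. ∎

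## 5. Comparing the leakage games

As in [1, Section 6], the *value* of a game is its min-max payoff in Games I, II, IV and V, and its max-min payoff in Games III and VI. We denote it by the name of the game.

**Theorem 1 (Hierarchy).** *For every leakage game, with either kind of strategy for the follower,*

$$\mathrm{II}=\min_d\max_a u(d,a),$$

$$\mathrm I=\min_\delta\max_a L(\delta,a),\qquad \mathrm{III}=\max_a\min_\delta L(\delta,a),$$

$$\mathrm{IV}=\mathrm V=\min_\delta\max_a H(\delta,a),\qquad \mathrm{VI_m}=\mathrm{VI_b}=\max_a\min_\delta H(\delta,a).$$

*Consequently $\mathrm{II}\ge\mathrm I\ge\mathrm{III}\ge\mathrm{VI_m}=\mathrm{VI_b}$ and $\mathrm I\ge\mathrm{IV}=\mathrm V\ge\mathrm{VI_m}$.*

*Proof.* By Lemma 2 we may use behavioral strategies. A follower who sees the leader's action optimizes separately for each such action, and an expectation over $\alpha$ (or over $\delta$, in Game II) is optimized by a point distribution. This gives the formulas.

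Restricting $\delta$ to point distributions gives $\mathrm{II}\ge\mathrm I$. The general inequality $\min\max\ge\max\min$ gives $\mathrm I\ge\mathrm{III}$ and $\mathrm{IV}\ge\mathrm{VI}$. Finally, $L\ge H$ gives $\mathrm I\ge\mathrm{IV}$ and $\mathrm{III}\ge\mathrm{VI}$. ∎

These values are also the equilibrium payoffs. Indeed, the minimax theorem [4] provides an equilibrium whenever the strategy sets are compact convex subsets of Euclidean spaces and the payoff is continuous, convex for the minimizer and concave for the maximizer. Our payoffs are affine in the attacker's strategy and, by Lemma 1, convex in the defender's. They are continuous because $\mathbb V$ is continuous and bounded.

As noted in [1], Games III and IV are incomparable. To see this, take two equally likely secrets, Bayes vulnerability and $\mathcal D=\mathcal A=\{0,1\}$.

- If $C_{da}$ outputs $x\oplus d$, then $\mathrm{III}=1$ and $\mathrm{IV}=1/2$.
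- If $C_{da}$ outputs a fair coin when $d=a$, and $x$ otherwise, then $H(\delta,a)=(1+\delta(1-a))/2$. So $\mathrm{III}=1/2$ and $\mathrm{IV}=3/4$.

The equality $\mathrm{VI_m}=\mathrm{VI_b}$ strengthens the inequality $\mathrm{VI_m}\ge\mathrm{VI_b}$ of [1], but it contradicts the example offered there for strictness. We therefore check that example directly.

**Example 2.** In [1, Example 10] the prior is uniform, the measure is Bayes vulnerability, and

$$C_{00}=\begin{pmatrix}1&0\\1&0\end{pmatrix},\quad C_{01}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad C_{10}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad C_{11}=\begin{pmatrix}1/3&2/3\\2/3&1/3\end{pmatrix}.$$

The values reported are $\mathrm{VI_b}=1/2$ and $\mathrm{VI_m}=4/7$. Consider, however, the mixed strategy that picks the function $s(a)=0$ with probability $1/4$ and the function $s(a)=a$ with probability $3/4$. Against $a=0$ it produces $C_{00}$. Against $a=1$ it produces $\frac14C_{01}+\frac34C_{11}$, all of whose entries are $1/2$. Both channels have vulnerability $1/2$, the least possible with two secrets. Hence $\mathrm{VI_m}=1/2$.

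## 6. Case study: the password checker

### 6.1. Modeling the checker as a game

Passwords $x$ and inputs $a$ range over $\{0,1\}^n$. An action $d$ of the defender is a permutation of $\{1,\dots,n\}$, where $d(k)$ is the position examined at step $k$. The *mismatch pattern* of $(d,a,x)$ is the string $w\in\{0,1\}^n$ with

$$w_k=x_{d(k)}\oplus a_{d(k)}.$$

The deterministic channel $C_{da}$ outputs $(F,k)$ if the first $1$ of $w$ is in position $k$, and $(T,n)$ if $w$ contains no $1$. The players play Game IV, so the payoff is

$$U(\delta,\alpha)=\mathbb E_{a\leftarrow\alpha}\mathbb V[\pi,C_{\delta a}],\qquad C_{\delta a}=\sum_d\delta(d)C_{da}.$$

Let $\delta^*$ be the uniform distribution on orders. For $0\le m\le n$, let $q_m(y)$ be the fraction of the strings $w$ with exactly $m$ ones that produce the output $y$. This number depends on neither player's action.

### 6.2. The optimal strategy for the defender

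**Theorem 2 (Main theorem).** *Let $n\ge1$, let $\pi$ be uniform and let $\mathbb V$ be Bayes vulnerability. Put $v=2^{-n}\sum_y\max_m q_m(y)$. Then*

$$U(\delta,\alpha)\ \ge\ v\ =\ U(\delta^*,\alpha)\qquad\text{for all }\delta,\alpha.$$

*In particular, $(\delta^*,\alpha)$ is an equilibrium for every $\alpha$.*

*Proof.* Fix $a$, and let $S_m$ be the set of passwords that differ from $a$ in exactly $m$ bits. The mismatch pattern is uniform among the strings with $m$ ones in each of two situations:

1. The order $d$ is fixed and $x$ is uniform in $S_m$, since then $x\mapsto w$ is a bijection onto these strings.
2. The password $x\in S_m$ is fixed and $d$ is uniform, since each of these strings arises from $m!\,(n-m)!$ orders.

By the first, the average of $C_{da}(x,y)$ over $x\in S_m$ is $q_m(y)$ for every $d$, so the same holds for every mixture $C_{\delta a}$. By the second, $C_{\delta^*a}(x,y)=q_m(y)$ for every $x\in S_m$. A maximum is at least an average, so

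$$\max_x C_{\delta a}(x,y)\ \ge\ \max_m q_m(y)\ =\ \max_x C_{\delta^*a}(x,y).$$

Sum over $y$, apply (1), and average over $a\leftarrow\alpha$. ∎

### 6.3. Two consequences

The *multiplicative leakage* is the ratio of posterior to prior vulnerability. In the setting of Theorem 2, any fixed order has multiplicative leakage $n+1$, because each of the $n+1$ columns of $C_{da}$ contains a $1$. Randomizing makes the leakage at most logarithmic.

**Corollary 1.** *Under the assumptions of Theorem 2, the multiplicative leakage at equilibrium is*

$$2^nv\ =\ 1+\sum_{k=1}^n\ \max_{1\le m\le n}\frac{\binom{n-k}{m-1}}{\binom nm}\ \le\ 1+\sum_{k=1}^n\frac1k .$$

*Proof.* The output $(T,n)$ contributes $q_0(T,n)=1$, and $q_0(F,k)=0$. For $m\ge1$, a string whose first $1$ is in position $k$ has its other $m-1$ ones among the last $n-k$ positions. Thus $q_m(F,k)=\binom{n-k}{m-1}/\binom nm$. These numbers are nonincreasing in $k$ and sum to $1$, so the $k$-th is at most $1/k$. ∎

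For $n=3$ we obtain $v=(1+1+\frac13+\frac13)/8=1/3$, compared with $1/2$ for a fixed order.

Call $\mathbb V$ *symmetric* if it is invariant under all permutations of $\mathcal X$. Examples are Bayes vulnerability and the negatives of Shannon entropy and guessing entropy.

**Corollary 2.** *If $\pi$ is uniform and $\mathbb V$ is any symmetric vulnerability, then $(\delta^*,\alpha)$ is an equilibrium of the password game for every $\alpha$.*

*Proof.* Under these assumptions, permuting the rows of a channel preserves its posterior vulnerability. Fix $a$ and $\delta$, and average the channels $C_{\delta a}(\tau(x),y)$ over all permutations $\tau$ of $\mathcal X$ that map each $S_m$ to itself. For $x\in S_m$ the password $\tau(x)$ is uniform in $S_m$, so by the proof of Theorem 2 this average is $C_{\delta^*a}$. Lemma 1 now gives $\mathbb V[\pi,C_{\delta^*a}]\le\mathbb V[\pi,C_{\delta a}]$. The left side does not depend on $a$, because the channels $C_{\delta^*a}$ differ only by permutations of their rows. ∎

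The assumption on the prior cannot simply be dropped: [1, Section 7] gives non-uniform priors for which $\delta^*$ is not optimal.

## 7. Related work

Leakage games were introduced by Alvim et al. in [2]. The same authors added visible choice and sequential play in [3] and [1], and considered differential privacy in [5]. The equilibrium statement of Theorem 2 and the inequalities of Theorem 1 are theirs.

The only earlier proof of the password theorem that we know is the one in the appendix of [1]. Both counting facts in our proof have counterparts there, where they serve to show that an average of subgradients vanishes. What we add is that, applied directly to the entries of the channel, they give matching bounds on the payoff. The analytic part of that proof and the separate treatment of the attacker are then unnecessary.

Averaging over symmetries is a classical technique in games and statistical decisions [6]. In quantitative information flow, Alvim et al. [7] and Edwards et al. [8] symmetrize channel matrices to bound the leakage of privacy mechanisms. The textbook form of the technique would also prove the equilibrium statement: show that the payoff is convex and invariant under the group, apply Jensen's inequality, and show separately that all inputs are equivalent. Corollary 2 is in that spirit. Theorem 2 needs none of these steps, since it computes the value from both sides. Khouzani and Malacaria [9] obtain channels that are optimal for a whole class of symmetric measures, as in Corollary 2, under different design constraints.

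The product construction in Lemma 2 is Kuhn's [10]. A footnote in [3] states that mixed and behavioral strategies are equivalent in leakage games. This was withdrawn in [1] on the strength of the example discussed above. Lemma 2 shows that the original statement was correct. The nonlinearity of the payoff plays no role, because the two strategies already produce the same channel.

## 8. Conclusion and future work

For uniform passwords and Bayes vulnerability, the uniform checking order is optimal because it levels a set of probabilities whose averages the defender cannot change. This observation replaces the subgradient argument of [1] and yields the value of the game. We also obtained the hierarchy of leakage games from explicit formulas, and showed that its two lowest levels coincide.

Our results concern a single run of the system. It would be interesting to know whether the uniform order remains optimal against an attacker who chooses several inputs adaptively.
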